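# The Complexity of Approximate Planning for Piecewise-Affine POMDPs with Continuous Action Space

Claude

*Autonomous unpublished manuscript*

Abstract— **Online POMDP solvers handle continuous actions by searching for the peak of the Q-value. This paper determines how hard the underlying problem is for piecewise-affine generative models with exact real actions and a horizon given in unary. With coin-flip noise, approximating the optimal value to within a constant is NEXP-complete, whereas a finite action set gives a problem in PSPACE. Hardness holds for one fixed system with a scalar action, even when Q is a tent function at every optimally reachable belief. If Q is continuous at every reachable belief, approximation returns to PSPACE. With observed uniform noise, the problem is complete for exponential-time Arthur–Merlin games. In that setting, unconditionally, no polynomial-time Monte Carlo solver and no polynomial-size circuit family selects near-optimal actions. Exact planning is NEXP-hard even with finitely many states, affine transition probabilities and a quadratic action cost.**

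## I. INTRODUCTION

A robot that pushes, aims or steers chooses its actions from a continuum. Planning such actions under uncertainty is commonly posed as a Partially Observable Markov Decision Process (POMDP).

For finitely many actions, finite-horizon POMDP planning is PSPACE-complete [17]. Continuous actions are usually treated as a numerical complication of that problem: the solver refines a finite set of candidates until it is close to the best action [11], [15], [20].

Seiler, Kurniawati and Singh [20] refine the candidates by pattern search. They state that their solver, GPS-ABT, converges when $Q(b,\cdot)$ is continuous and has a single maximum. Their introduction imposes this condition only on $\mathcal R^*(b_0)$, the beliefs visited by the optimal policy, while their Section III states it without that restriction. Two questions follow. Are continuous actions harder than discrete ones in principle? If so, does a single maximum remove the difficulty?

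This paper answers both questions for piecewise-affine models with a horizon given in unary. Such models allow the switching that arises from contact and from quantised sensors. With coin-flip noise, one exact real action per step makes even approximate planning NEXP-complete, which is the complexity of decentralised planning [6]. This remains true when $Q(b,\cdot)$ is a tent function throughout $\mathcal R^*(b_0)$. By contrast, continuity at *every* reachable belief brings approximation back to PSPACE. The two forms of the condition in [20] therefore lie on opposite sides of the gap between PSPACE and NEXP.

With observed uniform noise the problem is complete for a randomised version of NEXP. This gives a lower bound that needs no complexity assumption and covers Monte Carlo solvers and precomputed policies, even when they know the model.

Section II gives background and Section III states the results. Section IV constructs the hard instances, and Section V proves the upper bounds. Section VI presents two further applications of the construction, and Section VII concludes.

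## II. RELATED WORK

### A. POMDP Background

A *piecewise-affine program* is a straight-line program on real variables. Its instructions are rational constants, additions, multiplications by rational constants, and selections "if $y>0$ then $y'$ else $y''$".

A *model* has state space $\mathbb R^D$, action space $[0,1]$, a generative model $s'=F(s,a,\xi)$ and a terminal reward $g(s)\in[0,1]$. Both $F$ and $g$ are piecewise-affine programs. The noise $\xi$ is drawn independently at each step, after the action is chosen. Two kinds of model are considered.

- In a *coin model*, $\xi$ is a fair bit. The observation is the outcome of one designated test in $F$, so the state may be hidden.
- In a *uniform model*, $\xi$ is uniform on $[0,1)$ and is observed.

An *instance* consists of a model, a rational initial state $s_0$ and a horizon $H$ in unary. Its length is $N$. The initial belief $b_0$ is concentrated at $s_0$.

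A policy maps histories to actions and earns $E[g(s_H)]$. Beliefs are understood to carry their time index. The value $Q(b,a)$ is the supremum of the expected reward after taking $a$ at $b$. Write $V^*(b)=\sup_a Q(b,a)$ and $V^*=V^*(b_0)$. The set $\mathcal R^*(b_0)$ contains the beliefs before time $H$ that are reached by always taking a maximising action.

The class NEXP is nondeterministic time $2^{\mathrm{poly}}$. A promise problem is in AMEXP if there is a nondeterministic $2^{\mathrm{poly}(|\omega|)}$-time test on pairs $(\omega,\rho)$, with $\rho$ an exponentially long random string, that has the following property. It accepts at least $2/3$ of the strings $\rho$ when $\omega$ is a yes-instance, and at most $1/3$ when $\omega$ is a no-instance.

### B. Related Complexity Results

Known hardness results beyond PSPACE for finite-horizon planning use several agents [6], a horizon in binary [4], or succinct models with long horizons or restricted policies [16]. For continuous spaces, Chow and Tsitsiklis [8] bound the number of oracle queries for Lipschitz models. Saldi, Yüksel and Linder [19] show that finite approximations are asymptotically optimal under continuity assumptions. The results here concern a single agent with unrestricted policies, a short horizon and an explicit model.

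The closest earlier work is on interactive proofs over the reals. Ivanov and de Rougemont [13] show that real messages take an additive verifier beyond parallel polynomial time. They deduce that, given one real constant, such a verifier can check every Boolean language. Baartse and Meer [2] study verifiers that can also multiply. The idea that interaction gives access to exponentially much information in one real number is thus due to [13].

Lemma 2 below is a version of that idea with a constant number of registers and a unique strategy that never fails. It uses Pietrzak's halving protocol [18]. Its treatment of errors of small order follows Hoffmann et al. [12]. The treatment of long random strings follows Drucker [9].

## III. OVERVIEW OF THE RESULTS

Fix a rational $\delta\in(0,1/4]$. The problem GAP is to decide whether $V^*\ge1-\delta$ or $V^*\le\delta$, given that one of the two holds. An instance is *tent-shaped* if every $b\in\mathcal R^*(b_0)$ has an action $a^*(b)$ such that

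$$Q(b,a)=V^*(b)-\frac{\delta}{8}\,|a-a^*(b)|\qquad\text{for all }a\in[0,1]. \tag{1}$$

These Q-values are continuous and concave, with a single maximum and a slope that does not depend on the instance.

*Theorem 1:* For coin models, GAP is NEXP-complete. Hardness holds for one fixed model in which the coins are observed, with only $s_0$ and $H$ varying. The hard instances are tent-shaped, with $a^*(b_0)=0$ when $V^*\ge1-\delta$ and $a^*(b_0)=1$ when $V^*\le\delta$.

*Theorem 2:* For uniform models, GAP is AMEXP-complete. Hardness again holds for one fixed model, on tent-shaped instances with the same values of $a^*(b_0)$. No bounded-error randomised polynomial-time algorithm, and no polynomial-size Boolean circuit family, finds on all these instances an action $a$ with $Q(b_0,a)\ge V^*-\delta/24$.

*Theorem 3:* Consider an instance of a coin model in which $Q(b,\cdot)$ is continuous at every belief reachable under any actions. Restricting the actions to a uniform grid of spacing $2^{-\mathrm{poly}(N)-k}$ loses at most $2^{-k}$ in value. Hence $V^*$ can be computed to within $2^{-k}$ in space $\mathrm{poly}(N,k)$.

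Theorem 3 does not require $F$ or $g$ to be continuous.

The lower bounds share one construction. A single action stores an exponentially long proof in its digits. Later actions help the system read a few of these digits, and the noise exposes false readings. A final transformation gives the Q-values the shape (1).

## IV. DETAILS OF THE CONSTRUCTION

### A. Reading Digits of an Action

A *checker* is a randomised polynomial-time machine with input $\omega$. It reads $P$ bits from tables $\rho,\tau\in\{0,1\}^{2^n}$, where $P$ and $n$ are polynomial in $|\omega|$. The next lemma is derived from published results in Appendix A.

*Lemma 1:* Every problem in AMEXP has a checker with the following properties.

1. If $\omega$ is a yes-instance, then for every $\rho$ some $\tau$ is accepted with probability one.
2. If $\omega$ is a no-instance, then $E_\rho\max_\tau\Pr[\text{accept}]\le\delta/8$ for uniform $\rho$.

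For a language in NEXP, the checker does not read $\rho$.

Let $J$ be the least power of two with $J\ge8Pn/\delta$, and let $q=J!$. The integer $q$ has polynomially many bits. Arithmetic in this subsection is in $\mathbb R/\mathbb Z$, represented by $[0,1)$. For $0\le i<2^n$ define

$$\mathrm{bit}_i(x)=\mathbf 1\big[\,q^{i+n}x \bmod 1\ \ge\ 1/2\,\big].$$

This bit records whether digit $i+n+1$ of $x$ in base $q$ is at least $q/2$. Every table therefore equals $\mathrm{bit}(x)$ for some $x$, and a uniform $x$ gives a uniform table.

Algorithm 1 reads one bit with the help of messages from the agent. All multiplications are by integers of polynomial length and are carried out by doubling and adding.

**Algorithm 1** READ($x,i$)

```
1: Receive w.                      (honest message: q^i x)
2: β = 1 if q^n w mod 1 ≥ 1/2, and β = 0 otherwise.
3: y = x.
4: repeat n times
5:    if i is odd then y = q y.
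6:    i = floor(i/2).
7:    Receive z.                   (honest message: q^i y)
8:    Draw r uniformly from {0, ..., J-1}.
9:    (y, w) = (y + r z, z + r w).
10: if w = y then return β, else reject.
```

*Lemma 2:* For all $x$ and $i$:

1. With honest messages, READ always returns $\mathrm{bit}_i(x)$.
2. Under any strategy, READ returns the wrong bit with probability at most $n/J$.
3. After a dishonest message, every continuation is rejected for some sequence of the remaining draws.

*Proof:* At the start of a round, call $e=w-q^iy$ the error. After line 7, using the updated $i$ and $y$, put

$$e_0=z-q^iy,\qquad e_1=w-q^iz .$$

The error $e$ and the error $e'$ at the end of the round satisfy

$$e=e_1+q^ie_0,\qquad e'=e_0+re_1. \tag{2}$$

After the last round $i=0$, so line 10 tests whether the error is zero. Honest messages keep all errors at zero, which proves part 1.

For part 2, consider the increasing subgroups $\Gamma_k=\{e:q^ke=0\}$, where $\Gamma_0=\{0\}$. Suppose two different draws $r,r'$ both give $e'\in\Gamma_{k-1}$. Then $(r-r')e_1\in\Gamma_{k-1}$. Since $r-r'$ divides $q$, it follows that $e_1\in\Gamma_k$. Equation (2) then gives $e_0\in\Gamma_k$ and $e\in\Gamma_k$.

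Thus, if $e\notin\Gamma_k$, at most one draw gives $e'\in\Gamma_{k-1}$. A wrong $\beta$ implies $q^nw\ne q^{i+n}x$ in line 2, so the initial error lies outside $\Gamma_n$. A union bound over the $n$ rounds proves part 2.

For part 3, a dishonest $w$ makes $e\neq0$, and a dishonest $z$ makes $e_0\ne0$. In either case $(e_0,e_1)\ne(0,0)$. Then $r=0$ or $r=1$ gives $e'\ne0$, and the argument repeats until line 10. ■

### B. The Base Problem

Fix a complete problem for NEXP or AMEXP, together with its checker. For AMEXP one may take the acceptance problem for tests whose time bound is given in binary.

Let $K$ be a polynomial bound on the number of coins used by the checker and its $P$ calls to READ. Take $K$ large enough that $\sigma=2^{-K-1}\le\delta$.

The base problem runs Algorithm 2 on a machine that receives one action $u\in[0,1]$ and one observed noise value per step. A message $m\in[0,1)$ is sent by the action $u=\sigma m$. When a message is expected, any action $u\ge\sigma$ causes failure. At all other steps after the first, including those after the program ends, any nonzero action causes failure. The terminal reward is zero after a failure and equals the prize otherwise.

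**Algorithm 2** BASE-PROBLEM($ω$)

```
1: If the first action is 1, set prize = δ/2 and stop.
   If it is neither 0 nor 1, fail.
2: (Uniform model only.) Store a fresh noise value x'.
3: Receive a message x, and set prize = 1 - σx.
4: Run the checker on ω with fresh coins. Answer a query to τ
   by READ(x, i), and a query to ρ by READ(x', i).
5: Fail if the checker or any call to READ rejects.
```

The program runs in polynomial time and uses a constant number of real registers. By Appendix B it is one fixed model, with $\omega$ encoded in $s_0$. The horizon is a polynomial bound on the running time. Noise that the program does not use can only randomise the policy, and may be ignored.

Call a problem with observed noise *$c$-sharp* if every $b\in\mathcal R^*(b_0)$ has a maximising action $u^*$ with

$$Q(b,u)\le V^*(b)-c\,|u-u^*|\qquad\text{for all }u. \tag{3}$$

*Lemma 3:* The base problem is $\delta/4$-sharp. For a yes-instance, $V^*\ge1-\delta$ and the first optimal action is $0$. For a no-instance, $V^*=\delta/2$ and the first optimal action is $1$.

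*Proof:* Let $\omega$ be a no-instance, and suppose the first action is $0$. The message $x$ is fixed before the checker's coins are tossed. To avoid failure, either the checker accepts the tables $\mathrm{bit}(x')$ and $\mathrm{bit}(x)$, or some call to READ returns a wrong bit. Lemmas 1 and 2 give

$$Q(b_0,0)\le\delta/8+Pn/J\le\delta/4 .$$

Action $1$ has value $\delta/2$, and all remaining actions have value zero. After action $1$, any nonzero action loses $\delta/2$. Hence (3) holds.

Now let $\omega$ be a yes-instance, and fix $x'$ if it is present. Let $X$ be the set of $x$ whose table the checker accepts with probability one. By Lemma 1, $X$ is nonempty. Membership depends on finitely many digits, so $X$ is a finite union of intervals closed on the left. It therefore has a least element $x^*$.

By Lemma 2, a strategy never fails in lines 3–5 exactly when $x\in X$ and it sends only honest messages and the required zero actions. Any other deterministic strategy fails with probability at least $2^{-K}=2\sigma$. So the value at line 3 is $1-\sigma x^*\ge1-\sigma\ge3/4$. The losses from deviating are as follows.

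- At line 3, a message $x\in X$ loses exactly $\sigma(x-x^*)=|u-u^*|$.
- At line 3, a message $x\notin X$ has value at most $1-2\sigma$. It loses at least $\sigma\ge|u-u^*|$.
- A later dishonest message loses at least $\frac34\cdot2\sigma\ge|u-u^*|$, by part 3 of Lemma 2.
- An action that causes immediate failure loses at least $3/4$.
- The first action $1$ loses at least $3/4-\delta/2$.

This proves (3), and $V^*\ge1-\sigma\ge1-\delta$. ■

### C. Making the Q-Values Unimodal

The base Q-values are discontinuous and may have many peaks. Both features can be removed from $\mathcal R^*(b_0)$ by letting the agent pay to correct an action.

Replace each base step by three steps with actions $a,a',a''\in[0,1]$. The third step executes the base action

$$u=\mathrm{clip}_{[0,1]}\Big(a+2\,\mathrm{clip}_{[-a',a']}\big(a''-\tfrac12\big)\Big), \tag{4}$$

where clip is projection onto the interval. The *effort* of the triple is $f=a'+|a''-\frac12|$. Let $C$ be the total effort over all triples, and replace the terminal reward $g$ by

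$$(1-\kappa)\,g+\kappa\max(0,1-C).$$

The new model is piecewise affine, has a constant number of extra coordinates, and has rewards in $[0,1]$.

*Lemma 4:* Let the base problem be $c$-sharp with value $V^*$. Let $0<\kappa<1$ satisfy $(1-\kappa)c\ge\kappa$. The new problem has value $(1-\kappa)V^*+\kappa$ and the same first optimal action. At each of its optimally reachable beliefs, the Q-value has the form (1) with slope $\kappa$ in place of $\delta/8$.

*Proof:* Consider the start of a triple, with $C=0$ and an optimally reachable base belief $b$. Put $v=(1-\kappa)V^*(b)+\kappa$.

Any later base action can be executed without effort. The best value after playing the triple is therefore

$$(1-\kappa)\,Q(b,u)+\kappa\max(0,1-f). \tag{5}$$

By (4), $|u-a|\le2\min(a',|a''-\frac12|)\le f$, and also $|u-a|\le1$. With (3), this bounds (5) by

$$v-\kappa|u-u^*|-\kappa|u-a|\ \le\ v-\kappa|a-u^*| .$$

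The choice $a'=|u^*-a|/2$ and $a''=\frac12+(u^*-a)/2$ attains the bound. So the Q-value of the first step is $v-\kappa|a-u^*|$.

Given $a=u^*$, expression (5) is at most $v-\kappa a'$, with equality at $a''=\frac12$. Given also $a'=0$, it equals $v-\kappa|a''-\frac12|$. All three Q-values thus have the required form. Optimal play executes $u^*$ and keeps $C=0$, so the argument applies to the next triple. ■

*Proof of the lower bounds in Theorems 1 and 2:* Apply Lemma 4 to the base problem with $c=\delta/4$ and $\kappa=\delta/8$. The resulting instance is tent-shaped. For a yes-instance its value is at least $1-\delta$ and $a^*(b_0)=0$. For a no-instance its value is at most $5\delta/8$ and $a^*(b_0)=1$. This proves both hardness statements.

By (1), an action that loses at most $\delta/24$ lies within $1/3$ of $a^*(b_0)$, so it decides the instance. Buhrman, Fortnow and Thierauf [7] prove that some language in MAEXP, a subclass of AMEXP, has no polynomial-size circuits. Every language decided in bounded-error polynomial time has such circuits [1, Ch. 7]. This proves the last statement of Theorem 2. ■

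## V. UPPER BOUNDS

Once the outcome of every test in a run is fixed, all quantities in the run are affine in the actions and the noise. The coefficients are rationals of polynomial length. All three proofs use this fact.

### A. Coin Models

*Proof of membership in Theorem 1:* It suffices to decide whether some deterministic policy has value greater than $1/2$. Such a policy is a vector of $2^H-1$ actions, one for each observation history.

For each coin sequence, guess the outcomes of all tests. The guess determines the observations, and hence which actions the run uses. Its consistency is a system of strict and weak linear inequalities in the policy vector, and the expected reward is affine in that vector. The system has exponential size, so linear programming decides in exponential time whether it has a solution of value greater than $1/2$. ■

### B. Uniform Models

*Proof of membership in Theorem 2:* The optimal values satisfy $V_H=g$ and $V_t(s)=\sup_a\int_0^1V_{t+1}(F(s,a,\xi))\,d\xi$. Given $B\ge2$ sample points $\xi_{t,j}$ for each stage, put $\hat V_H=g$ and

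$$\varphi_t(s,a,\xi)=\hat V_{t+1}(F(s,a,\xi)),\qquad \hat V_t(s)=\sup_a\frac1B\sum_{j=1}^B\varphi_t(s,a,\xi_{t,j}).$$

The first step bounds the number of pieces of these functions. Call a function *$M$-simple* if there are $M$ affine forms such that the function is affine on each set where all their signs are constant. In $\mathbb R^d$ there are at most $(2M+1)^d$ such sets.

Suppose $\hat V_{t+1}$ is $M$-simple. The program $F$ has at most $2^N$ branches, so $\varphi_t$ is $M'$-simple with $M'=2^N(M+N)$. The sample average is then $BM'$-simple in $(s,a)$.

Each of its forms that involves $a$ has a root $a=\alpha(s)$. Count $0$ and $1$ as roots too. A *candidate* is an affine piece of the average evaluated at a root. Take as new forms those that do not involve $a$, all differences of roots, and all differences of candidates. Where their signs are constant, the order of the roots is fixed, and the supremum is one fixed candidate. So $\hat V_t$ is $(BM')^{O(D)}$-simple.

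Iterating over the $H$ stages shows that all $\hat V_t$ and $\varphi_t$ are $M$-simple, for a bound $M$ that does not depend on the samples and satisfies

$$\log M\le2^{\mathrm{poly}(N)}\log B. \tag{6}$$

The second step bounds the sampling error. Let $\varepsilon=1/(20H)$. Each function $\varphi_t(s,a,\cdot)$ takes values in $[0,1]$ and has at most $M$ breakpoints, so its total variation is at most $4M$. Its mean over a dyadic grid of at least $4M/\varepsilon$ points is therefore within $\varepsilon$ of its integral. Draw all the $\xi_{t,j}$ independently from the coarsest such grid.

Condition on the samples of later stages, and consider the sets $\{\xi:\varphi_t(s,a,\xi)>\theta\}$. On $k$ given points, membership is decided by the signs of $kM^{O(D)}$ affine forms in $(s,a,\theta)$. So these sets cut out at most $(kM)^{O(D^2)}$ subsets of the points. By the Vapnik–Chervonenkis inequality [21], all their empirical frequencies are within $\varepsilon$ of their grid probabilities, except with probability

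$$4\,(2BM)^{O(D^2)}e^{-B\varepsilon^2/8}.$$

By (6), this is at most $1/(3H)$ for some $B=2^{\mathrm{poly}(N)}$.

Integrate over $\theta\in[0,1]$. With probability at least $2/3$, every stage satisfies

$$\|\hat V_t-V_t\|_\infty\le\|\hat V_{t+1}-V_{t+1}\|_\infty+2\varepsilon,$$

and hence $|\hat V_0(s_0)-V^*|\le1/10$. (With $\varepsilon\to0$, the same induction shows that each $V_t$ is a uniform limit of piecewise-affine functions, so the integrals are well defined.)

The samples use exponentially many random bits. The sampled tree has $B^H$ leaves, so the linear programming argument of Section V-A tests $\hat V_0(s_0)>1/2$ in nondeterministic exponential time. ■

### C. Continuity at Every Reachable Belief

*Proof of Theorem 3:* For an action sequence $\mathbf a$ and an observation sequence $\mathbf o$, define

$$W_H(\mathbf a;\mathbf o)=2^{-H}\sum_{\xi\in\{0,1\}^H}\mathbf 1[\xi\text{ yields }\mathbf o\text{ under }\mathbf a]\;g(s_H).$$

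For sequences of length $t<H$, define

$$G_t(\mathbf a,a;\mathbf o)=\sum_{o\in\{0,1\}}W_{t+1}(\mathbf a,a;\mathbf o,o),\qquad W_t=\sup_aG_t. \tag{7}$$

Then $W_0=V^*$. For a history of positive probability, $G_t$ is that probability times $Q(b,a)$. For any other history it is zero. So $G_t$ is always continuous in $a$. By Fourier–Motzkin elimination, all these functions are affine on finitely many polyhedral pieces.

Let $L=2^{\mathrm{poly}(N)}$ bound the coefficients of the actions in $g(s_H)$, over all outcomes of the tests. The key claim is that, on any open set where $W_t$ is affine, its partial derivatives are at most $2^{H-t}L$ in absolute value.

The claim holds for $t=H$. Suppose it holds for $t+1$. Then the bound $2^{H-t}L$ holds for $G_t$. Let $W_t$ be affine on an open set $U$. After shrinking $U$, there are affine functions

$$0=\alpha_0(\mathbf a)<\alpha_1(\mathbf a)<\dots<\alpha_p(\mathbf a)=1$$

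such that $G_t$ equals an affine function $\ell_j$ for $\alpha_{j-1}<a<\alpha_j$. By continuity in $a$, the equality extends to both endpoints. Hence $W_t(\mathbf a)=\max_jG_t(\mathbf a,\alpha_j(\mathbf a))$. Shrink $U$ again so that one index $j$ attains the maximum throughout.

If $j=0$ or $j=p$, then $W_t$ is $\ell_1(\mathbf a,0)$ or $\ell_p(\mathbf a,1)$, and the claim follows. Otherwise $\partial_a\ell_j\ge0\ge\partial_a\ell_{j+1}$, so some convex combination $\ell$ of $\ell_j$ and $\ell_{j+1}$ does not depend on $a$. Both functions equal $W_t$ at $a=\alpha_j(\mathbf a)$, and therefore $W_t=\ell$ on $U$. The combination inherits the derivative bound, which proves the claim.

The same induction applies when any initial actions are frozen at arbitrary real values. For every history, $G_t(\mathbf a,\cdot\,;\mathbf o)$ is thus continuous and piecewise affine, with slopes at most $2^HL$ in absolute value. It is therefore $2^HL$-Lipschitz.

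Restrict (7) to a grid of spacing $\Delta$. The largest error $E_t$ at depth $t$ satisfies $E_H=0$ and $E_t\le2E_{t+1}+2^HL\Delta$. So $E_0\le4^HL\Delta$, which gives the stated spacing. On this grid all numbers have polynomial length, and a depth-first evaluation of (7) uses polynomial space. ■

The same depth-first evaluation computes $V^*$ exactly in polynomial space for any coin model whose actions are restricted to a listed finite set of rationals.

## VI. TWO APPLICATIONS

### A. Finite State Space with a Quadratic Action Cost

The hard instances above have discontinuous dynamics. For exact planning, hardness persists in smooth models with an explicitly listed state space.

*Theorem 4:* Consider POMDPs with finitely many states, two observations, actions in $[0,1]$, transition probabilities affine in $a$, and per-step reward $R(s,a)=r(s)-a^2$. Let all data be rational and the horizon be given in unary. Deciding whether the optimal expected total reward is at least zero is NEXP-hard.

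Without the term $-a^2$, the value is affine in each action of the policy tree. The actions $0$ and $1$ then suffice, and the problem is in PSPACE.

*Proof:* Use the exchange of messages in lines 3–5 of Algorithm 2 for a NEXP-complete language. Send messages unscaled, and identify the message $1$ with $0$. Add one test to READ: the number $q^nw \bmod 1$ must lie in $[\frac18,\frac38]\cup[\frac58,\frac78]$.

For a yes-instance, choose $x$ with relevant digits $q/4$ or $3q/4$. The honest strategy then always passes. For a no-instance, no strategy always passes.

Unroll the computation into a circuit with a fixed order of messages and coins. A run passes exactly when there are auxiliary values in $[0,1]$ that satisfy polynomially many equations. Apart from copies and constants, the equations are of the following types.

| Operation | Equations |
|---|---|
| $c$ is a bit | $c=c'$ and $c(1-c')=0$ |
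| NAND gate | $c=1-c'c''$ |
| Addition modulo 1 | $y+c=y'+y''$, with $c$ a bit |
| Selection by a bit $c$ | $y=cy'+(1-c)y''$ |
| Equality modulo 1 | $y+c=y'+c'$, with $c,c'$ bits |
| Reading the bit $\beta$ from $y$ | $y=\frac18+\frac\beta2+\frac{y'}4$ |

Write them as $p_j(\mathbf y,\xi)=0$, where $\mathbf y$ lists the messages and auxiliary values and $\xi$ lists the coins. By using copies, each $p_j$ can be made affine in each variable.

The agent supplies every entry of $\mathbf y$ twice, in consecutive actions, giving vectors $\mathbf y$ and $\tilde{\mathbf y}$. Messages are supplied at their place in the exchange, and auxiliary values at the end. Dummy entries fill the steps needed to toss coins.

Write $p_j$ and $\tilde p_j$ for the values at $\mathbf y$ and $\tilde{\mathbf y}$. From the coefficients, compute a rational $\Lambda>0$ with $\sum_j(p_j-\tilde p_j)^2\le\Lambda\|\mathbf y-\tilde{\mathbf y}\|^2$ on the unit cube. Then

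$$\Phi=\sum_jp_j\tilde p_j+\Lambda\|\mathbf y-\tilde{\mathbf y}\|^2\ \ge\ \frac14\sum_j(p_j+\tilde p_j)^2+\frac{3\Lambda}4\|\mathbf y-\tilde{\mathbf y}\|^2 .$$

So $\Phi\ge0$, with equality exactly when $\mathbf y=\tilde{\mathbf y}$ and all the equations hold. Expanding, and using $\xi_t^2=\xi_t$, gives

$$-\Phi/\Lambda=\sum_{k=1}^mc_k\mu_k-\sum_ta_t^2 .$$

Here $m$ is polynomial, and each $\mu_k$ is a product of distinct actions and coins.

The POMDP state consists of the time, the latest coin, a flag, and a hidden index $k$ drawn uniformly at the start. Only the coins are observed. The flag starts at one and changes as follows.

- When an action $a_t$ that occurs in $\mu_k$ is played, the flag is cleared with probability $1-a_t$.
- When a coin that occurs in $\mu_k$ comes up zero, the flag is cleared.

In one extra final step, $r(s)=mc_k$ if the flag is still set. In all other cases $r(s)=0$.

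The best final action is zero, and the expected total reward is then $-E[\Phi]/\Lambda$. Its maximum is attained, by compactness. The maximum is at least zero exactly when some strategy passes for every coin sequence, that is, when $\omega$ is a yes-instance. ■

### B. Convergence of Sampling-Based Solvers

Lemma 4 also shows that a single maximum on $\mathcal R^*(b_0)$ cannot by itself guarantee convergence, for GPS-ABT or for any other solver that only samples the model.

*Proposition 5:* Consider a solver that, for each integer budget, accesses the problem through finitely many evaluations of $F$ and $g$. There is a deterministic three-step problem, piecewise affine with one real constant, such that $Q(b,a)=1-\frac12|a-a^*(b)|$ on $\mathcal R^*(b_0)$ and the solver almost surely earns at most $1/2$ for every budget.

*Proof:* The one-step problem with reward $\mathbf 1[u=\theta]$ is $1$-sharp. Lemma 4 with $\kappa=1/2$ gives a three-step problem with the stated Q-values.

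Run the solver on the version of this problem in which the indicator is replaced by zero. Over all budgets it queries or executes countably many random values of $u$, and the law of each has at most countably many atoms. Choose $\theta$ outside all these atoms. Almost surely, the solver then behaves identically on the two versions and never executes $u=\theta$. ■

## VII. SUMMARY

For piecewise-affine models with exact real actions and a unary horizon, approximate planning is NEXP-complete with coin-flip noise and AMEXP-complete with observed uniform noise. In both cases one fixed system is hard, even when Q is a tent function at every belief the optimal policy visits. For coin models, continuity at all reachable beliefs makes polynomially many bits per action sufficient and restores the PSPACE bound. Guarantees for direct search must therefore constrain the model beyond the shape of Q on $\mathcal R^*(b_0)$.

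These are worst-case results. The hardness of approximation uses discontinuous dynamics and actions executed to exponentially many digits, and the finite-state result concerns exact values. Neither implies that a particular benchmark, such as Push Box, is hard.

## APPENDIX

### A. Checkers

Every language in NEXP has a randomised polynomial-time verifier with oracle access to an exponentially long table [3], [1, Ch. 11]. For a yes-instance some table is always accepted. For a no-instance every table is accepted with probability at most $1/2$. Repeating the verifier gives Lemma 1 for NEXP.

For AMEXP, three published results are combined, as in [9].

1. Arthur–Merlin protocols can be made perfectly complete [10]. By padding, the nondeterministic test may be assumed to accept every random string for a yes-instance, and at most half of them for a no-instance.

2. There are explicit constant-degree expanders on $\{0,1\}^m$ on which an $m$-step random walk, specified by $O(m)$ bits, stays in any given set of density at most $1/2$ with probability $2^{-\Omega(m)}$ [1, Ch. 21].

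3. Let a set of pairs $(\omega,\rho)$, with $\rho$ at most exponentially long, be decidable in nondeterministic time $2^{\mathrm{poly}(|\omega|)}$. For every constant $\eta>0$ it has a randomised $\mathrm{poly}(|\omega|)$-time verifier with oracle access to $\rho$ and to a table $\tau$ [5]. If $(\omega,\rho)$ is in the set, some $\tau$ is always accepted. If $\rho$ has relative Hamming distance more than $\eta$ from every $\rho'$ with $(\omega,\rho')$ in the set, every $\tau$ is accepted with probability at most $1/2$.

Start from the test in item 1, with random strings of length $m$. Let $\rho$ specify a walk as in item 2, and require the test to accept every vertex of the walk. A yes-instance still accepts every $\rho$. A no-instance accepts a fraction at most $2^{-\lambda|\rho|}$, for a constant $\lambda>0$.

Choose $\eta<1/2$ with binary entropy at most $\lambda/2$. For a no-instance, the fraction of strings within relative distance $\eta$ of an accepted string is at most $2^{-\lambda|\rho|/2}$. This is at most $\delta/16$ once $m$ is padded to exceed a constant. Apply item 3, and repeat its verifier until its error is at most $\delta/16$. The two errors sum to at most $\delta/8$, which proves Lemma 1. ■

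### B. Machines as Piecewise-Affine Models

Algorithm 2 runs on a machine with a finite control, two binary stacks that simulate a tape, and a constant number of real registers. The registers hold $x,x',y,w,z$, the prize and a few temporary values. Addresses, counters and the integers $q$ and $r$ are kept on the tape.

The tape is encoded in the standard way [14]. A stack $\beta_1\beta_2\dots\beta_l$ is stored as $v=\sum_j(2\beta_j+1)4^{-j}$. Pushing $\beta$ maps $v$ to $(v+2\beta+1)/4$, and popping is the inverse map. Emptiness and the top symbol are found by comparing $v$ with $1/4$ and $3/4$.

The register operations are copying, addition, subtraction, comparison with a constant, and loading a constant, the action or the noise. Addition modulo 1 is an addition followed by a conditional subtraction of $1$. A message is recovered from its action by $K+1$ doublings. In a uniform model, a coin is obtained by comparing the noise with $1/2$.

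The control state occupies one further coordinate. One machine step is then a fixed piecewise-affine map of the state, the action and the noise. The input $\omega$ enters only through the initial contents of a stack, which is a rational number of length $O(|\omega|)$.
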